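# Coded Polynomial Aggregation over Random Non-Straggler Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded polynomial aggregation (CPA) recovers a weighted sum of polynomial computations from $C$ fewer responses than individual decoding needs, provided that the responding workers form one of $G$ sets known in advance. The known construction requires many workers common to all $G$ sets. We ask how many sets a system of $N$ workers can serve when the sets are drawn at random. We assume a fixed polynomial degree, a constant fraction of stragglers, nonzero weights, generic data points, and distinct complex evaluation points. For $C=N^{o(1)}$, we prove that feasibility has a sharp threshold at $G=N/C$, although the intersection of the sets is empty long before this point. For $C=1$, the transition occurs within $O(\log N)$ of $G=N$. The converse holds for $C$ up to a small multiple of $N/\log N$. In that range we also show that every feasible pattern, random or not, contains only an exponentially small fraction of all non-straggler sets.

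## I. Introduction

Coded computing protects a distributed computation against workers that do not respond. Lagrange coded computing [3] evaluates a polynomial of degree $d$ on $K$ inputs from any $d(K-1)+1$ responses. With fewer responses, one can settle for an approximation [4], or ask for less than all $K$ values.

Zhong, Kliewer, and Ji [1], [2] follow the second route. In coded polynomial aggregation (CPA), the master wants only a weighted sum of the $K$ values. In [1], recovery is required for a pre-specified pattern of $G$ non-straggler sets. It is shown there that a pattern is feasible whenever the intersection of its sets reaches a threshold $I^*\ge K/2$.

This guarantee depends on a large group of workers that never straggle. If the $G$ failure scenarios are unrelated, their intersection shrinks geometrically with $G$, and the guarantee covers only a bounded number of them. We therefore ask: *how many unrelated scenarios can one CPA scheme serve?*

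Saving $C$ responses imposes $C$ equations per set on the $N$ evaluation points. The authors of [1] mention this count to explain some feasible instances in their simulations. The count does not decide feasibility, for two reasons. The equations always have inadmissible solutions, in which evaluation points coincide with each other or with data points. They can also be highly dependent, since the construction of [1] can serve exponentially many sets.

Related questions arise for other random polynomial systems. Kozma and Zeitouni [5] show that overdetermined systems with independent $\pm1$ coefficients typically have no solution, for a fixed number of variables and growing degree. Nelson [6] uses a parameter count to conjecture when a random matroid is representable. Neither work covers CPA, where the number of variables grows and each random set determines a block of $C$ related equations.

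Our contributions, for fixed $d$, a constant fraction of stragglers, and generic data points, are the following.

1. We give a sufficient condition for feasibility in terms of power sums. It requires no common workers and can be certified over a finite field.
2. For $C=N^{o(1)}$, we show that a random pattern with $G\le(1-\varepsilon)N/C$ is feasible with probability tending to one.
3. For $C$ up to a small multiple of $N/\log N$, we show that a random pattern is infeasible with overwhelming probability once $G$ exceeds $N/C$ by a large multiple of $\log N$.
4. In the same range of $C$, we show that no choice of evaluation points serves more than an exponentially small fraction of all non-straggler sets.

Our results also show that the generic necessity of $I^*$ asserted in [1, Corollary 1] does not hold. Section IV gives a counterexample with seven workers.

## II. Problem Formulation

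### A. CPA over a Random Non-Straggler Pattern

We use the model of [1] and write $[n]=\{0,\dots,n-1\}$. A master holds matrices $\boldsymbol X_k$ and nonzero weights $w_k\in\mathbb C$ for $k\in[K]$. It wants $\boldsymbol Y=\sum_k w_kF(\boldsymbol X_k)$, where $F$ has degree $d\ge1$ and acts entrywise. There are $N$ workers, of which $S$ straggle. A *pattern* is a list $\boldsymbol{\mathcal N}=(\mathcal N_g)_{g\in[G]}$ of subsets of $[N]$, each of size $m\triangleq N-S$.

*1) Encoding.* Given distinct data points $\alpha_k\in\mathbb C$, let $E$ be the polynomial of degree less than $K$ with $E(\alpha_k)=\boldsymbol X_k$. Knowing the pattern, the master chooses distinct evaluation points $\beta_n\in\mathbb C$, none of which is a data point. Worker $n$ receives $E(\beta_n)$.

*2) Computing.* Worker $n$ returns $F(E(\beta_n))$ unless it straggles.

*3) Decoding.* The master interpolates the $m$ responses. It outputs the weighted sum of the values of the interpolant at the data points.

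**Definition 1 (Feasible pattern).** A pattern is *feasible* if some choice of evaluation points makes the output equal to $\boldsymbol Y$ for all data matrices and every responding set $\mathcal N_g$. ⋄

Let $D\triangleq d(K-1)$. The number of saved responses is $C\triangleq D+1-m$, and we assume $C\ge1$. Let $\mathcal P_j$ be the space of complex polynomials of degree at most $j$, with $\mathcal P_j=\{0\}$ for $j<0$. Define

$$
P_U(z)\triangleq\prod_{n\in U}(z-\beta_n),\qquad \mu(Q)\triangleq\sum_{k\in[K]}w_kQ(\alpha_k).
$$

By [1, Theorem 1], for $m\ge 2$ the output is correct for every set of the pattern if and only if

$$
\mu(z^jP_{\mathcal N_g})=0,\qquad j\in[C],\ g\in[G]. \tag{1}
$$

As in [1], the weights are arbitrary and the data points are generic. We make this precise as follows. For each pattern, the set of $\boldsymbol\alpha$ for which it is feasible is constructible over $\mathbb Q(\boldsymbol w)$, by Chevalley's theorem. Hence this set or its complement lies in a proper subvariety defined over $\mathbb Q(\boldsymbol w)$. We call $\boldsymbol\alpha$ *generic* if it avoids these finitely many subvarieties. All generic $\boldsymbol\alpha$ have the same feasible patterns, and we use two consequences.

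- **(G1)** A pattern that is feasible on a nonempty Euclidean open set of $\boldsymbol\alpha$ is feasible for generic $\boldsymbol\alpha$.
- **(G2)** Data points that are algebraically independent over $\mathbb Q(\boldsymbol w)$ are generic.

**Definition 2 (Random pattern).** A *random pattern* consists of $G$ independent uniform $m$-subsets of $[N]$. We write $p_{\rm feas}(G)$ for the probability that it is feasible for generic data points. ⋄

In all asymptotic statements, $d$ and $\sigma\in(0,1/2]$ are fixed, and

$$
\sigma N\le S\le(1-\sigma)N. \tag{2}
$$

Since $m\le D$, this gives $K\ge\sigma N/d$.

### B. Intersection Baseline

Let $I=|\bigcap_g\mathcal N_g|$. By [1, Theorem 2], a pattern is feasible if $I\ge I^*$. Here $I^*=\lceil K/2\rceil$ for $d=1$, and $I^*=(d-1)(K-1)+1$ for $d\ge2$.

**Lemma 1.** *Under (2), a random pattern satisfies $I\ge I^*$ with probability at most $(2d/\sigma)(1-\sigma)^G$.*

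*Proof:* We have $\mathbb E I=N(m/N)^G\le N(1-\sigma)^G$ and $I^*\ge\sigma N/(2d)$. Apply Markov's inequality. ∎

## III. Main Results

### A. Feasibility Below the Threshold

We first replace (1) by a system that involves neither the weights nor the data points. Let $\mathbf 1_U$ be the indicator vector of $U\subseteq[N]$, and let $\odot$ be the entrywise product. Polynomials act on vectors entrywise.

**Definition 3 (Regular zero).** A *zero* of a pattern over a field $\mathbb F$ is a vector $x\in\mathbb F^N$ with

$$
\sum_{n\in\mathcal N_g}x_n^j=0,\qquad 1\le j\le C,\ g\in[G]. \tag{3}
$$

It is *regular* if, for every $n\ne n'$, the $GC$ vectors $x^j\odot\mathbf 1_{\mathcal N_g}$ with $j\in[C]$ and $g\in[G]$, together with $\mathbf 1_{\{n\}}-\mathbf 1_{\{n'\}}$, are linearly independent. ⋄

**Lemma 2.** *Let $K\ge2C+1$. Suppose that a pattern has a regular zero over $\mathbb C$, or over $\mathbb F_p$ for a prime $p>C$. Then it is feasible for all nonzero weights and generic data points.*

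*Proof:* See Appendix B. ∎

The system (3) is the limit of (1) when the evaluation points cluster together and the data points are suitably placed. A regular zero may have repeated entries, so $p$ can be much smaller than $N$. We can therefore find one by the second moment method, which is also used for random linear systems [7].

**Theorem 1.** *Fix $d$, $\sigma$, and $\varepsilon>0$, and let $N\to\infty$ subject to (2). For any nonzero weights, $p_{\rm feas}(G)\to1$ in each of the following cases:*

1. *$C=N^{o(1)}$ and $G\le(1-\varepsilon)N/C$;*
2. *$C=1$ and $G\le N-(5/\sigma)\ln N$.*

*Proof:* See Appendix C. ∎

### B. Infeasibility Above the Threshold

The converse must exclude every choice of complex evaluation points, including choices tailored to the pattern.

**Theorem 2.** *There are positive constants $c,c',N_0$, depending only on $d$ and $\sigma$, with the following property. Suppose that (2) holds, $N\ge N_0$, and $1\le C\le cN/\ln N$. Then, for all nonzero weights and generic data points:*

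1. *if $G\ge N/C+c'\ln N$, then $p_{\rm feas}(G)\le N^{-N}$;*
2. *every feasible pattern contains at most $e^{-cN}\binom NS$ distinct sets.*

*Proof:* See Appendix E. ∎

The idea is that a solution for generic data points must persist when the data points move. Differentiating one equation of (1) with respect to the data points gives $K$ further equations. To state them, let

$$
\eta(Q)\triangleq\big(w_kQ'(\alpha_k)\big)_{k\in[K]}\in\mathbb C^K.
$$

**Definition 4 (Tangent triple).** A *tangent triple* $(\boldsymbol\beta,H,\lambda)$ consists of $N$ distinct points $\beta_n$, a matrix $H$ with columns $h_0,\dots,h_{N-1}\in\mathbb C^K$, and a nonzero $\lambda\in\mathcal P_{C-1}$. An $m$-set $\mathcal N$ *fits* the triple if

$$
\eta(\lambda P_{\mathcal N})=\sum_{n\in\mathcal N}\mu\big(\lambda P_{\mathcal N\setminus\{n\}}\big)\,h_n. \tag{4}
$$

⋄

The column $h_n$ represents the gradient of $\beta_n$. We show that a set satisfying (4) has a short description, from which linear algebra recovers it. A *rank query* asks for the rank of a matrix of size $N^{O(1)}$ whose entries are polynomials of degree $N^{O(1)}$ in the coordinates of the triple. The constants in these exponents are absolute.

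**Lemma 3.** *There is $c_1=c_1(d,\sigma)>0$ such that the following holds under (2), for $N$ large in terms of $d$ and $\sigma$. Let $C\le c_1N$, and let the data points be algebraically independent over $\mathbb Q(\boldsymbol w)$. Then there are a set $\mathcal D$ of at most $e^{-c_1N}\binom NS$ descriptions and a deterministic procedure such that:*

1. *the procedure reads a description and accesses a tangent triple only through $N^{O(1)}$ adaptive rank queries;*
2. *for every triple and every set $\mathcal N$ that fits it, some description in $\mathcal D$ makes the procedure output $\mathcal N$.*

*Proof:* See Appendix D. ∎

To prove Theorem 2, we compute a suitable $H$ from the evaluation points and at most $N/C$ sets of the pattern. Each further set can then be described with a saving of $\Omega(N)$ bits. Because there are few queries, the unknown complex parameters cost only $O(N\log N)$ bits in total. Thus $O(\log N)$ further sets make the pattern too compressible to be typical.

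### C. The Sharp Threshold

**Corollary 1.** *Fix $d$, $\sigma$, and $\varepsilon>0$. Let $N\to\infty$ subject to (2) and $C=N^{o(1)}$. For any nonzero weights,*

$$
p_{\rm feas}(G)\to\begin{cases}1,& GC\le(1-\varepsilon)N,\\ 0,& GC\ge(1+\varepsilon)N.\end{cases}
$$

*For $C=1$, the transition lies within $O(\log N)$ of $G=N$.*

*Proof:* Combine Theorems 1 and 2, noting that $\ln N=o(N/C)$. ∎

**Remark 1.** The same limits hold when the $G$ sets are required to be distinct. For $G=O(N)$, a repetition has exponentially small probability, and adding sets cannot restore feasibility.

**Remark 2.** Our results concern exact recovery and do not assert numerical stability. Theorems 1 and 2 do not cover a bounded number of stragglers, which is the setting simulated in [1]. Lemma 2 does not require (2).

## IV. An Example

Let $K=3$, $d=2$, $N=7$, and $S=3$, so that $C=1$ and $I^*=3$. Consider the pattern

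$$
\{1,2,4,5\},\quad\{0,2,4,6\},\quad\{0,1,5,6\},\quad\{0,3,4,5\},\quad\{1,2,3,6\}.
$$

Each set has sum $12$, so $x_n=n-3$ is a zero.

Suppose that a combination of the five indicator vectors vanishes. Coordinates $0,3,6$ force its last two coefficients to be zero, and coordinates $0,1,2$ then force the other three. All five vectors are orthogonal to $x$, whereas no $\mathbf 1_{\{n\}}-\mathbf 1_{\{n'\}}$ is. Hence $x$ is regular, and the pattern is feasible by Lemma 2.

Here $I=0$ and $G=N-S-I+1$, so the hypothesis of [1, Corollary 1] holds while $I<I^*$. The proof of that corollary discards a null set of evaluation points. Feasible evaluation points also form a null set, and in this example they all lie in the discarded one. The sufficiency results of [1] are unaffected.

## Appendix A: Two Estimates for Random Subsets

Let $\tau=m/N\in[\sigma,1-\sigma]$. In the *Bernoulli model*, each worker belongs to $\mathcal N$ independently with probability $\tau$. The most likely size is $m$, so

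$$
\binom Nm\tau^m(1-\tau)^S\ge\frac1{N+1}. \tag{5}
$$

Write $\mathrm e(\theta)=e^{2\pi i\theta}$. Part (a) below is Odlyzko's argument [8].

**Lemma 4.** *Let $\mathcal N$ be a uniform $m$-subset of $[N]$.*

*(a) Over any field, if $u$ has at least $s$ nonzero entries and $W$ is a subspace, then*

$$\Pr(u\odot\mathbf 1_{\mathcal N}\in W)\le(N+1)(1-\sigma)^{s-\dim W}.$$

*(b) If no value occurs more than $N-t$ times in $u\in\mathbb F_p^N$, then*

$$\Big|\mathbb E\,\mathrm e\Big(\sum_{n\in\mathcal N}u_n/p\Big)\Big|\le(N+1)e^{-\sigma t/p^2}.$$

*Proof:* (a) Some $\dim W$ coordinates determine every vector of $W$. In the Bernoulli model, condition on these coordinates. At least $s-\dim W$ other membership bits must then take prescribed values. Conclude by (5).

(b) By (5), the left side is at most

$$
(N+1)\int_0^1\prod_n\big|1-\tau+\tau\,\mathrm e(\theta+u_n/p)\big|\,d\theta.
$$

For each $\theta$, at most one residue $v$ puts $\theta+v/p$ at distance less than $1/(2p)$ from an integer. Moreover,

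$$|1-\tau+\tau\mathrm e(\phi)|^2=1-4\tau(1-\tau)\sin^2(\pi\phi).$$

Hence at least $t$ factors have squared modulus at most $1-2\sigma/p^2$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: A complex zero with distinct entries.* The rows of the Jacobian of (3) are $jx^{j-1}\odot\mathbf 1_{\mathcal N_g}$, so it has full row rank at a regular zero. By Hensel's lemma, a regular zero over $\mathbb F_p$ lifts to a zero over the $p$-adic integers. The lift is regular, because minors that are nonzero modulo $p$ remain nonzero. Its coordinates generate a finitely generated field of characteristic zero, which embeds in $\mathbb C$.

We may thus assume $x\in\mathbb C^N$. Near $x$, the solutions of (3) form a complex manifold. By regularity, each function $x_n-x_{n'}$ has nonzero differential on this manifold. After a small move along it, $x$ has distinct entries and the Jacobian still has full rank.

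Let $e_{g,j}(y)$ be the $j$th elementary symmetric function of $(y_n)_{n\in\mathcal N_g}$. By Newton's identities, the first $C$ power sums and the first $C$ elementary symmetric functions are related by a polynomial automorphism fixing the origin. Hence $x$ also solves $e_{g,j}=0$ for $1\le j\le C$ and $g\in[G]$, with a Jacobian of full row rank.

*Step 2: Special data points.* Let $M_i(a)=\sum_kw_ka_k^i$ for $a\in\mathbb C^K$. Note that $m\ge K-C\ge C+1$. We find $a$ with all entries nonzero such that

$$
M_{m-1}(a)\ne0,\qquad M_m(a)=\dots=M_{m+C-1}(a)=0. \tag{6}
$$

The $C$ equations in (6) hold at the origin, so their solution set has dimension at least $K-C\ge C+1$. The vectors with at most $C$ distinct nonzero values form a finite union of subspaces of dimension at most $C$. Some solution therefore has $C+1$ distinct nonzero entries, say $a_0,\dots,a_C$.

At this solution, the Jacobian of $M_{m-1},\dots,M_{m+C-1}$ with respect to $a_0,\dots,a_C$ has entries $iw_ka_k^{i-1}$. It is an invertible scaled Vandermonde matrix. These $C+1$ moments and the remaining entries of $a$ are thus local coordinates. A small change in these coordinates gives (6) with all entries nonzero.

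*Step 3: Clustering.* Set $\boldsymbol\alpha=a$ and $\boldsymbol\beta=ty$. For $j\in[C]$, (6) gives

$$
\begin{aligned}
\mu(z^jP_{\mathcal N_g})&=\sum_{i=0}^m(-t)^ie_{g,i}(y)M_{m+j-i}(a)\\
&=(-t)^{j+1}\big[M_{m-1}(a)\,e_{g,j+1}(y)+t\,R_{g,j}(t,y)\big],
\end{aligned}
$$

where $R_{g,j}$ is a polynomial. At $(t,y)=(0,x)$, the brackets vanish and their Jacobian in $y$ has full row rank. The implicit function theorem gives a solution $y$ near $x$ for every small $t$.

Fix a sufficiently small $t\ne0$. The points $\beta_n=ty_n$ are distinct, differ from every $a_k$, and solve (1) with a Jacobian in $\boldsymbol\beta$ of full row rank. A second application of the implicit function theorem gives such evaluation points for every $\boldsymbol\alpha$ near $a$. The $\boldsymbol\alpha$ with distinct entries in this neighborhood form a nonempty open set, so (G1) applies. ∎

## Appendix C: Proof of Theorem 1

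For large $N$ we have $K\ge2C+1$, so it suffices to find a regular zero.

### A. The Second Case

For $C=1$, take $x=0$ over $\mathbb C$. If it is not regular, then some $\mathbf 1_{\mathcal N_g}$ lies in the span of the earlier indicator vectors and some $\mathbf 1_{\{n\}}-\mathbf 1_{\{n'\}}$. By Lemma 4(a), this has probability at most

$$N^2G(N+1)(1-\sigma)^{N-G}=O(1/N).$$

### B. The First Case

Choose a prime $p\in[N^{1/4},2N^{1/4}]$, so that $C=p^{o(1)}$. Let $t=\lceil N^{3/4}\rceil$. Call a vector *spread* if no value occurs in it more than $N-t$ times. For spread vectors, the bound in Lemma 4(b) is at most

$$
\zeta=(N+1)e^{-\sigma N^{1/4}/4},\qquad\text{and}\qquad Np^{2C}\zeta\to0.
$$

Let $\Omega\subseteq\mathbb F_p^N$ consist of the vectors in which each value occurs at most $2N/p$ times. Chebyshev's inequality gives $|\Omega|\ge(1-p^2/N)p^N$. Let $Z$ be the number of zeros of the random pattern in $\Omega$.

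*First moment.* Let $\mathcal V$ be the set of the $p^C$ polynomials over $\mathbb F_p$ of degree at most $C$ with zero constant term. For $x\in\Omega$ and $0\ne f\in\mathcal V$, each value occurs at most $2CN/p=o(N)$ times in $f(x)$. Thus $f(x)$ is spread. The probability that one random set satisfies (3) is therefore

$$
q(x)=p^{-C}\sum_{f\in\mathcal V}\mathbb E\,\mathrm e\Big(\sum_{n\in\mathcal N}f(x_n)/p\Big)=p^{-C}\big(1+O(p^C\zeta)\big).
$$

Since $G\le N$, it follows that

$$\mathbb EZ=(1+o(1))p^{N-GC}\ge(1+o(1))p^{\varepsilon N}.$$

*Second moment.* Call $x,y\in\Omega$ *linked* if $f_1(x)+f_2(y)$ is not spread for some nonzero $(f_1,f_2)\in\mathcal V^2$. For an unlinked pair, the same expansion shows that one random set satisfies (3) at both points with probability $p^{-2C}(1+O(p^{2C}\zeta))$.

For a linked pair, necessarily $f_2\ne0$. Given $x$, we count the possible $y$ by choosing $f_1$, $f_2$, the frequent value, and $N-t$ positions where that value occurs. At each of these positions, $y_n$ has at most $C$ possibilities. The number of $y$ linked to $x$ is thus at most

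$$p^{2C+1}\,2^N\,C^N\,p^t=p^{o(N)}.$$

Both members of a linked pair are zeros with probability at most $q(x)^G$. Hence

$$
\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2+p^{o(N)}\,\mathbb EZ=(1+o(1))(\mathbb EZ)^2.
$$

Consequently, $Z\ge\frac12\mathbb EZ$ with probability tending to one.

*Regularity.* Fix $x\in\Omega$ and condition on its being a zero. The sets remain independent, and the law of each is at most $1/q(x)\le2p^C$ times the uniform law.

If $x$ is not regular, consider a linear dependence and the last index $g$ that it involves. For some nonzero $f$ of degree less than $C$, the vector $f(x)\odot\mathbf 1_{\mathcal N_g}$ lies in a space of dimension at most $GC$. This space is determined by the earlier sets and a pair $n\ne n'$.

The vector $f(x)$ has at least $N-2CN/p$ nonzero entries. By Lemma 4(a) and a union bound over $n,n',g,f$, the conditional probability that $x$ is not regular is at most

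$$
N^2Gp^C\cdot2p^C(N+1)(1-\sigma)^{\varepsilon N-2CN/p}=o(1),
$$

uniformly in $x$. The expected number of nonregular zeros in $\Omega$ is therefore $o(\mathbb EZ)$. By Markov's inequality, there are fewer than $\frac12\mathbb EZ$ of them with probability tending to one. A regular zero then exists. ∎

## Appendix D: Proof of Lemma 3

We describe a set by omitting the membership bits that can be predicted, as in the coding lemma of Paturi, Pudlák, and Zane [9].

Let $\mathrm{Ent}$ be the binary entropy function in nats. Fix $\delta\in(0,1/4]$ with $(1-\sigma)e^{\mathrm{Ent}(\delta)}\le1-\sigma/2$, and set

$$
b=\lfloor K/2\rfloor,\qquad R=\lfloor\delta b/2\rfloor,\qquad J=\lfloor\delta R/8\rfloor,\qquad n^*=N-b.
$$

Then $J=\Omega(N)$, $R\le K/16$, and $J/\delta\le K/128$. By taking $c_1$ small, we may assume $C\le J$. Since $K\le m+C$, we have $K\le2N$ and $n^*\ge0$.

Let $\mathcal N$ fit $(\boldsymbol\beta,H,\lambda)$, and write $U_n=\mathcal N\cap[n]$. A *predictor* visits $n=0,\dots,N-1$ in order. Using $U_n$ and rank queries, it either passes or guesses whether $n\in\mathcal N$. It *succeeds* if it makes at least $J$ guesses and at most a fraction $\delta$ of them are wrong. We define four predictors and show that at least one succeeds.

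### A. Candidate Spaces

Let $\mathcal H_n=\operatorname{span}(h_n,\dots,h_{N-1})$, with $\mathcal H_N=\{0\}$. For $U\subseteq[N]$, let $\mathcal A(U)=P_U\mathcal P_{m-|U|}$. On this space define

$$
\Lambda_U(Q)=\eta(\lambda Q)-\sum_{i\in U}\mu\Big(\frac{\lambda Q}{z-\beta_i}\Big)h_i.
$$

For $U\subseteq[n]$, let

$$
\mathcal Q(n,U)=\{Q\in\mathcal A(U):\Lambda_U(Q)\in\mathcal H_n\},\qquad \mathcal Q_n=\mathcal Q(n,U_n).
$$

At step $n$ there are two *options*, $U'=U_n$ and $U'=U_n\cup\{n\}$. For both,

$$
\mathcal Q(n+1,U')\subseteq\mathcal Q_n\cap\mathcal A(U').
$$

Call an option a *cut* if this inclusion is strict. Call the step *forced* if every $Q\in\mathcal Q_n$ vanishes at $\beta_n$.

By (4), $\mathcal Q_N=\mathcal A(\mathcal N)=\mathbb CP_{\mathcal N}$. Hence $P_{\mathcal N}\in\mathcal Q_n$ for all $n$. Since the $\beta_n$ are distinct, every forced $n$ belongs to $\mathcal N$.

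Let $\gamma_n=\dim\mathcal A(U_n)-\dim\mathcal Q_n$. The codimension of $\mathcal Q_n\cap\mathcal A(U_{n+1})$ in $\mathcal A(U_{n+1})$ is $\gamma_n-1$ at a forced step and $\gamma_n$ at any other step. If the true option is a cut, passing to $\mathcal Q_{n+1}$ raises the codimension by at least one. Since $\gamma_N=0$, for every $n$ we obtain

$$
\gamma_n+\#\{i\ge n:\text{the true option at }i\text{ is a cut}\}\le\#\{\text{forced steps}\}. \tag{7}
$$

### B. Three Predictors

*Predictor 1* guesses $n\notin\mathcal N$ for all $n\ge n^*$. If it does not succeed, then

$$
t^*\triangleq m-|U_{n^*}|>\delta b\ge2R. \tag{8}
$$

*Predictor 2* guesses $n\in\mathcal N$ at forced steps, and it is never wrong. If it does not succeed, then (7) shows that every $\gamma_n<J$ and that fewer than $J$ true options are cuts.

*Predictor 3* guesses whenever at least one option is a cut. It chooses the option that is not a cut if there is one, and otherwise guesses $n\in\mathcal N$. It can be wrong only when the true option is a cut. Hence, if neither Predictor 2 nor Predictor 3 succeeds, Predictor 3 makes fewer than $J/\delta$ guesses.

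In Subsections C and D, assume that none of these three predictors succeeds.

### C. A Relation of Low Degree

The map $\eta$ has rank $\min(K,D)\ge K-1$ on $\mathcal P_D$. The subspace $\lambda\mathcal P_m$ has codimension $C-1$ in $\mathcal P_D$. Thus $\Lambda_\emptyset$ has rank at least $K-C$, and

$$
\operatorname{rank}H\ge K-C-\gamma_0>K-2J.
$$

Exactly $\operatorname{rank}H$ indices satisfy $h_n\notin\mathcal H_{n+1}$. Discard those with $n\ge n^*$ and those at which Predictor 3 guesses. More than $K/2-2J-J/\delta\ge J$ indices remain. Let $X$ consist of $J$ of them.

Let $n\in X$, and let $Q\in\mathcal Q_n$ vanish at $\beta_n$. Neither option at $n$ is a cut, so both $\Lambda_{U_n}(Q)$ and $\Lambda_{U_n\cup\{n\}}(Q)$ lie in $\mathcal H_{n+1}$. Subtracting, and using $h_n\notin\mathcal H_{n+1}$, gives

$$
\mu\Big(\frac{\lambda Q}{z-\beta_n}\Big)=0. \tag{9}
$$

Write $U=U_{n^*}$. Since $\mathcal Q_{n^*}\subseteq\mathcal Q_n$ for $n\in X$, the $J$ functionals in (9) vanish on $\mathcal Q_{n^*}\cap\mathcal A(U\cup X)$. This subspace has codimension at most $\gamma_{n^*}<J$ in $\mathcal A(U\cup X)$. The functionals therefore satisfy a nontrivial linear relation on $\mathcal A(U\cup X)$, with coefficients $(a_n)_{n\in X}$.

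Apply this relation to $Q=P_UP_XT$ for $T\in\mathcal P_{t^*-J}$. We obtain

$$
\mu(P_U\,\psi\,T)=0\quad\text{for all }T\in\mathcal P_{t^*-J},\qquad\text{where }\psi=\lambda\sum_{n\in X}a_nP_{X\setminus\{n\}}. \tag{10}
$$

The polynomials $P_{X\setminus\{n\}}$ are linearly independent, so $0\ne\psi\in\mathcal P_{C+J-1}$.

### D. The Fourth Predictor

Let $\phi$ be a linear functional on $\mathcal P_s$. An *annihilator of order $r$* is a nonzero $\psi\in\mathcal P_r$ with $\phi(\psi\mathcal P_{s-r})=0$. We use Sylvester's theorem [10, Section 1.3]: if the least order $r$ of an annihilator satisfies $2r\le s+1$, then the annihilator of that order is unique up to a scalar.

Let $\phi_n(Q)=\mu(P_{U_n}Q)$ on $\mathcal P_{D-|U_n|}$, and let $r_n$ be the least order of an annihilator of $\phi_n$. Since $D-|U_{n^*}|=t^*+C-1$, (10) gives

$$r_{n^*}\le C+J-1<2J.$$

On the other hand, $r_0>R$. Indeed, if $r\le R$ then $2r+1\le D$, so an annihilator of order $r$ would make the matrix $(\mu(z^{i+j+1}))_{0\le i,j\le r}$ singular. By the Cauchy–Binet formula, its determinant is

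$$
\sum_{Y\subseteq[K],\,|Y|=r+1}\ \prod_{k\in Y}w_k\alpha_k\prod_{k<l,\ k,l\in Y}(\alpha_k-\alpha_l)^2.
$$

Every monomial in the term indexed by $Y$ involves exactly the variables in $Y$, so different terms cannot cancel. By algebraic independence, the determinant is nonzero.

If $n\notin\mathcal N$, then $\phi_{n+1}=\phi_n$. If $n\in\mathcal N$, then $\phi_{n+1}(Q)=\phi_n((z-\beta_n)Q)$. In the latter case, every annihilator of $\phi_n$ is an annihilator of $\phi_{n+1}$ of the same order. Conversely, multiplying an annihilator of $\phi_{n+1}$ by $z-\beta_n$ gives an annihilator of $\phi_n$ of order one higher. Thus $r_{n+1}\in\{r_n,r_n-1\}$.

For $n\le n^*$ with $r_n\le R$, (8) and Sylvester's theorem give a unique monic annihilator $\psi_n$ of order $r_n$. For such $n<n^*$, uniqueness implies

$$
\psi_n=\begin{cases}\psi_{n+1},&r_{n+1}=r_n,\\(z-\beta_n)\psi_{n+1},&r_{n+1}=r_n-1,\end{cases} \tag{11}
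$$

and the second case requires $n\in\mathcal N$.

*Predictor 4* guesses $n\in\mathcal N$ when $n<n^*$, $r_n\le R$, and every annihilator of $\phi_n$ of order $r_n$ vanishes at $\beta_n$.

The sequence $r_n$ descends by unit steps from above $R$ to below $2J$. By (11), Predictor 4 therefore makes more than $R-2J\ge R/2\ge J$ correct guesses. If a guess at $n$ is wrong, then (11) and the distinctness of the evaluation points show that $\beta_n$ is a root of $\psi_{n^*}$. There are fewer than $2J\le\delta R/4$ such roots. Hence Predictor 4 succeeds.

### E. Queries and Descriptions

All four predictors can be run with rank queries. Write $Q=P_UT$. The matrix of $T\mapsto\Lambda_U(P_UT)$ has entries of degree $O(N)$ in the triple. The dimension of $\mathcal Q(n,U)$ is the nullity of this matrix augmented by $h_n,\dots,h_{N-1}$, minus the nullity of $(h_n,\dots,h_{N-1})$. The condition $T(\beta_n)=0$ adds one row. These dimensions identify the forced steps and the cuts.

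Similarly, the annihilators of a given order are the nonzero kernel vectors of a Hankel matrix with entries $\mu(P_Uz^{i+j})$. Vanishing at $\beta_n$ again adds one row. In total, $O(N^2)$ queries suffice.

A description records four items: a successful predictor, its number $A\ge J$ of guesses, which guesses are wrong, and the string of the $N-A$ membership bits at which it passes. The procedure reruns the predictor and recovers $\mathcal N$ one bit at a time. It aborts if its input is inconsistent.

There are at most $e^{\mathrm{Ent}(\delta)A}$ choices for the wrong guesses. The string has $m-i$ ones for some $0\le i\le A$. For given $i$, the binomial theorem and (5) bound the number of strings by

$$
\binom{N-A}{m-i}\le\tau^{-(m-i)}(1-\tau)^{-(S-A+i)}\le(1-\sigma)^A(N+1)\binom NS.
$$

Hence $|\mathcal D|\le4(N+1)^3(1-\sigma/2)^J\binom NS$. This is at most $e^{-c_1N}\binom NS$ for small $c_1$ and large $N$. ∎

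## Appendix E: Proof of Theorem 2

### A. Counting Answers to Rank Queries

We need an adaptive form of the zero-pattern bounds of Heintz [11] and of Rónyai, Babai, and Ganapathy [12].

**Lemma 5.** *Suppose that a deterministic procedure makes at most $T$ adaptive queries about $\theta\in\mathbb C^s$. Each query asks for the rank at $\theta$ of a polynomial matrix whose minors have degree at most $\Delta$. Then at most $(1+T\Delta)^s$ answer sequences occur.*

*Proof:* We show by induction on $v$ that an irreducible variety $V$ of dimension $v$ produces at most $(1+T\Delta)^v\deg V$ sequences. This is clear for $v=0$.

For $v>0$, answer each query with the maximum rank attained on $V$. For each positive answer, choose a minor of that size which does not vanish identically on $V$. The points where no chosen minor vanishes share one answer sequence.

The other points lie in at most $T$ proper hypersurface sections of $V$. By Bézout's inequality [11], the components of these sections have total degree at most $T\Delta\deg V$, and each has dimension $v-1$. The number of sequences is thus at most

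$$1+T\Delta(1+T\Delta)^{v-1}\deg V\le(1+T\Delta)^v\deg V.\qquad∎$$

### B. Differentiating the Orthogonality Conditions

By (G2), we may take the $\alpha_k$ algebraically independent over $\mathbb Q(\boldsymbol w)$. In characteristic zero, derivations extend to every field extension. Hence there are derivations $\partial_k$ of $\mathbb C$ that vanish on $\mathbb Q(\boldsymbol w)$ and satisfy $\partial_k\alpha_k=1$ and $\partial_k\alpha_l=0$ for $l\ne k$.

Suppose that a pattern is feasible with evaluation points $\boldsymbol\beta$, and let $H=(\partial_k\beta_n)_{k,n}$. For $\lambda\in\mathcal P_{C-1}$, define $\rho_g(\lambda)\in\mathbb C^N$ by

$$
\rho_g(\lambda)_n=\begin{cases}\mu(\lambda P_{\mathcal N_g\setminus\{n\}}),&n\in\mathcal N_g,\\0,&n\notin\mathcal N_g.\end{cases}
$$

Apply each $\partial_k$ to (1), and then take linear combinations over $j$. This gives

$$
\eta(\lambda P_{\mathcal N_g})=H\rho_g(\lambda),\qquad\lambda\in\mathcal P_{C-1},\ g\in[G]. \tag{12}
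$$

In particular, every set of the pattern fits the single triple $(\boldsymbol\beta,H,1)$. Distinct sets then have distinct descriptions in Lemma 3. This proves the second statement for any $c\le c_1$.

### C. Counting Feasible Patterns

Let $\ell=\lfloor c'\ln N\rfloor$, where $c'$ is chosen below, and take $c=\min(c_1,1/c')$. Then $\ell C\le N$. By monotonicity, we may assume $G=\lfloor N/C\rfloor+\ell\le2N$.

For a feasible pattern, choose a maximal $\mathcal G_0\subseteq[G]$ such that the vectors $\rho_g(z^j)$, for $g\in\mathcal G_0$ and $j\in[C]$, are linearly independent. Then $|\mathcal G_0|\le\lfloor N/C\rfloor$, so there is a set $\mathcal G_1$ of $\ell$ indices outside $\mathcal G_0$.

Let $B$ be the matrix with these vectors as columns. Let $\Gamma$ have the corresponding columns $\eta(z^jP_{\mathcal N_g})$. By (12), $HB=\Gamma$. Choose a set $\mathcal R$ of rows for which $B_{\mathcal R}$ is invertible, and define $\widetilde H$ by

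$$
\widetilde Hv=\Gamma B_{\mathcal R}^{-1}v_{\mathcal R},\qquad v\in\mathbb C^N.
$$

If $\mathcal G_0$ is empty, take $\widetilde H=0$. In either case, $\widetilde H$ and $H$ agree on the column space of $B$.

By maximality, for each $g\in\mathcal G_1$ there is a nonzero $\lambda_g\in\mathcal P_{C-1}$ with $\rho_g(\lambda_g)$ in that column space. By (12), the set $\mathcal N_g$ fits $(\boldsymbol\beta,\widetilde H,\lambda_g)$. It therefore has a description in $\mathcal D$ relative to this triple.

Now fix the following discrete data:

- the sets $\mathcal G_0,\mathcal G_1,\mathcal R$, in at most $3^G2^N$ ways;
- the sets $\mathcal N_g$ for $g\notin\mathcal G_1$, in $\binom NS^{G-\ell}$ ways;
- one description for each $g\in\mathcal G_1$, in $|\mathcal D|^\ell$ ways.

Given these data, the entries of $\widetilde H$ are fixed rational functions of $\boldsymbol\beta$ of degree $N^{O(1)}$, with common denominator $\det B_{\mathcal R}$. Run the procedure of Lemma 3 once for each $g\in\mathcal G_1$. In every query, substitute these rational functions and multiply the matrix by a power of the denominator. This changes no answer at a point where the denominator is nonzero.

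The result is a procedure that makes $N^{O(1)}$ queries, with minors of degree $N^{O(1)}$, about

$$
\theta=\big(\boldsymbol\beta,(\lambda_g)_{g\in\mathcal G_1}\big)\in\mathbb C^{N+\ell C}.
$$

For every feasible pattern with the given discrete data, some $\theta$ makes this procedure output the remaining $\ell$ sets. Since $N+\ell C\le2N$, Lemma 5 allows at most $N^{c_2N}$ outputs, where $c_2$ is an absolute constant.

Dividing by the total number $\binom NS^G$ of patterns gives

$$
p_{\rm feas}(G)\le3^{2N}\,2^N\,N^{c_2N}\,e^{-c_1N\ell}.
$$

For $c'=(c_2+2)/c_1$ and large $N$, the right side is at most $N^{-N}$. ∎

## References

[1] X. Zhong, J. Kliewer, and M. Ji, "Straggler-aware coded polynomial aggregation," arXiv:2602.03074, 2026.

[2] X. Zhong, J. Kliewer, and M. Ji, companion paper on CPA without stragglers, 2026, as cited in [1].

[3] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019.

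[4] P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, "Learning-theoretic foundation for general coded computing: The straggler setting," arXiv:2608.28910, 2026.

[5] G. Kozma and O. Zeitouni, "On common roots of random Bernoulli polynomials," arXiv:1109.2316.

[6] P. Nelson, "Almost all matroids are non-representable," arXiv:1605.04288.

[7] O. Dubois and J. Mandler, "The 3-XORSAT threshold," in *Proc. IEEE FOCS*, 2002.

[8] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[9] R. Paturi, P. Pudlák, and F. Zane, "Satisfiability coding lemma," in *Proc. IEEE FOCS*, 1997.

[10] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Mathematics 1721. Springer, 1999.

[11] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, pp. 239–277, 1983.

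[12] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, pp. 717–735, 2001.
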